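\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\textup{\textsf{P}}}
\newcommand{\upC}{\mathrm{C}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\lcf}{\mathrm{lcf}}
\newcommand{\chio}{\mathrm{chio}}

\title[Iterated Chio condensation modulo three]{Iterated Chio condensation\\ and random sign matrices modulo three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One step of Chio condensation turns a random $n\times n$ sign matrix into a matrix with entries from $\{-1,0,+1\}$. By results of Heinig, this matrix almost always determines the original one up to two signs, and its entries are $3$-wise but not $4$-wise independent. Modulo $3$ the step can be repeated. We ask how long the original matrix remains recoverable and when the entries become fully independent. One threshold answers both questions.

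Condition on the pivot block being invertible modulo $3$, and condense to order $m$, where $m/n\to\theta\in(0,1)$. If $\theta>(\log_23)^{-1/2}=0.7943\ldots$, then with probability exponentially close to $1$ the condensate determines the matrix up to signed permutations of the pivot rows and pivot columns. If $\theta<(\log_23)^{-1/2}$, then the condensate is exponentially close in total variation to a uniform matrix over $\F_3$. The same constant is the threshold for an $m\times m$ corner of the inverse of a random invertible sign matrix over $\F_3$ to be asymptotically uniform. The sharp threshold is proved for the modulus $3$ only.

\medskip
\noindent
{\it Keywords:} Chio condensation, cutoff, lazy coin flip distribution, list decoding, random matrices over finite fields, Schur complement
\end{abstract}

\maketitle
{\scriptsize\tableofcontents}

\section{Introduction}

Let Gaussian elimination run on a random $n\times n$ matrix over a prime field. If the entries are independent and uniform, then the block that remains after any number of steps is uniform again. For other nonconstant i.i.d.\ entries, a good deal is known about coarser statistics. The corank has the same limit law as in the uniform case (Kahn--Koml\'os \cite{KK}, Maples \cite{Maples}, Nguyen--Wood \cite{NW}). A normal vector of $n-1$ columns has nearly uniform coordinates (Luh--Meehan--Nguyen \cite{LMN}). The column span and the determinant are jointly exponentially close in total variation to their uniform counterparts (Lvov \cite{Lvov}).

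The remaining block itself is a much finer object. For sign matrices and one step of elimination, Heinig \cite{Heinig} described its law exactly. His motivation was the singularity problem over $\mathbb Z$, which has since been settled \cite{Tikhomirov,HSW}. Write $\{\pm\}:=\{-1,+1\}$ and $\{0,\pm\}:=\{-1,0,+1\}$. The \emph{lazy coin flip distribution} $\Prob_{\lcf}$ makes the entries of a matrix independent, with values $-1,0,+1$ of probabilities $\frac14,\frac12,\frac14$.

\begin{theorem}[Heinig \cite{Heinig}]\label{thm:heinig}
Let $A\in\{\pm\}^{n\times n}$ be uniform, $n\geq3$, and let
\[
B:=\tfrac12\,(a_{ij}a_{nn}-a_{in}a_{nj})_{i,j<n}
\]
be its halved Chio condensate \cite{Chio}. Any three entries of $B$ are distributed as under $\Prob_{\lcf}$, but some sets of four entries are not. The support of $B$ is a uniformly random bipartite graph. If this graph has $\beta_0$ components, then exactly $2^{\beta_0+1}$ sign matrices have the image $B$.
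\end{theorem}

Thus one step almost always loses only two signs, those of the pivot row and the pivot column, and it produces only a little independence. Now $\{0,\pm\}$ is the field $\F_3$, and over this field the step can be repeated as long as nonzero pivots are available. After $r$ steps one is left, up to sign, with a Schur complement of order $m=n-r$. \emph{For how long does this matrix determine $A$, and when do its entries become fully independent?}

There are $2^{n^2}$ sign matrices and $3^{m^2}$ possible condensates. These numbers are equal when $m/n$ is
\[
\theta_*:=(\log_23)^{-1/2}=0.7943\ldots\,.
\]
We show that this count is the only obstruction on either side (Theorem~\ref{thm:main}). Suppose that $m/n\to\theta\in(0,1)$ and that the pivot block is conditioned to be invertible over $\F_3$. For $\theta>\theta_*$, the condensate almost always determines $A$ up to the obvious symmetries. For $\theta<\theta_*$, it is exponentially close to uniform. So the passage from complete memory to complete independence takes $o(n)$ steps, and it happens after about $0.2057\,n$ steps. As a consequence we find how large a corner of $A^{-1}$ is asymptotically uniform (Corollary~\ref{cor:inverse}). This is a finite field counterpart of the question that Jiang \cite{Jiang} answered for corners of Haar orthogonal matrices.

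We know of no earlier result on the joint law of all entries of such a block of linear order. The standard method of treating one row at a time gives uniformity for $\theta<1/\log_23=0.6309\ldots$ (Proposition~\ref{prop:otherprimes}), and no argument that fixes the pivot rows can go further. Even fixing only the pivot block leaves at most $2^{n^2-r^2}$ condensates, which is too few once $\theta>2/(1+\log_23)=0.7737\ldots$. To reach $\theta_*$ one has to use the randomness of all four blocks of $A$.

The condensate is a matrix of rank at most $r$ plus sign noise. Recovering $A$ is therefore a matrix factorization problem of extensive rank (compare \cite{KKMSZ} over the reals), and our result is an all-or-nothing transition of the kind studied in \cite{RXZ}. Sharp thresholds for low-rank matrices over finite fields are known when the observations are independent random linear forms \cite{TBD}. Here each observation is a single entry.

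The proof rests on one counting estimate, Proposition~\ref{prop:count}. It rebuilds a competing matrix line by line, in an order that depends on where it differs from the given one. The lazy coin flip distribution returns as the law of the difference of two noise blocks. The borrowed tools are Odlyzko's lemma \cite{Odlyzko}, the Zyablov--Pinsker argument for list decoding of random linear codes \cite{ZP}, the Parseval argument behind Lindsey's lemma (see \cite{CG}), and the truncated second moment method.

\section{Definitions}

Matrices and ranks are over $\F:=\F_3=\{0,\pm\}$, except in Proposition~\ref{prop:otherprimes}. Logarithms are to base $2$, $[m]:=\{1,\dots,m\}$, and $t_+:=\max(t,0)$. The \emph{weight} $|M|$ of a vector or matrix is its number of nonzero entries, and its \emph{density} is the proportion of such entries. A \emph{line} of a matrix is a row or a column. The letter $c$ denotes positive constants that may change from one occurrence to the next, and $m$ is always large.

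\begin{definition}[the condensate $\upC_r$ and the iterated Chio measure]
Let $n=m+r$ and write a sign matrix as
\[
A=\begin{pmatrix}D&X\\ Y&Q\end{pmatrix},\qquad D\in\{\pm\}^{m\times m},\quad Q\in\{\pm\}^{r\times r}.
\]
If the \emph{pivot block} $Q$ is invertible, put $\upC_r(A):=D-XQ^{-1}Y$. For a nonempty set $\mathcal Q$ of invertible $r\times r$ sign matrices, let $\Prob_{\chio}^{\mathcal Q}$ be the law of $\upC_r(A)$ when $A$ is uniform subject to $Q\in\mathcal Q$.
\end{definition}

For $r=1$ the matrix $B$ of Theorem~\ref{thm:heinig} is $-a_{nn}\upC_1(A)$. In general the rows of an invertible $Q$ can be ordered so that $r$ successive Chio steps have nonzero pivots. These steps produce $\pm\upC_r(A)$, with a sign that depends only on $Q$. The sign does not affect the law, as one sees by negating $D$ and $X$.

\begin{definition}[frames and their symmetries]
A \emph{frame} is a triple $F=(X,Q,Y)$ of sign matrices as above with $Q$ invertible. Put $L(F):=XQ^{-1}Y$. Let $G$ be the group of pairs $(\pi_1,\pi_2)$ of $r\times r$ signed permutation matrices, of order $(2^rr!)^2$. It acts by
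\[
(D,X,Q,Y)\longmapsto(D,\,X\pi_1,\,\pi_2Q\pi_1,\,\pi_2Y),
\]
and this action preserves $L(F)$ and $\upC_r(A)$.
\end{definition}

We write $x_i$ for the rows of $X$ and $y_j$ for the columns of $Y$. For $I,J\subseteq[m]$, the matrices $X_I$ and $Y_J$ consist of the corresponding rows and columns, and $M_{IJ}$ is the $I\times J$ submatrix of $M$.

Let $h$ be the binary entropy function. We use throughout that $1-h(\alpha)\geq2(\alpha-\frac12)^2$. Put
\begin{gather*}
\ell:=\log3=1.58496\ldots,\qquad \gamma:=\ell-1,\qquad s:=\gamma/\ell=0.36907\ldots,\\
\rho_*:=\sqrt\ell-1=0.258952\ldots,\qquad H(\alpha):=h(\alpha)+\alpha,\qquad g(\alpha):=\ell-H(\alpha)\geq0 .
\end{gather*}
Then $\theta_*=1/(1+\rho_*)$. A Hamming sphere of radius $\alpha b$ in $\F^b$ has at most $2^{bH(\alpha)}$ points, and for $\alpha\leq\frac23$ so has the ball.

In the next definition and in Section~\ref{sec:lemmas} we assume
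\begin{equation}\label{eq:window}
0.2588\leq r/m\leq0.2591,
\end{equation}
and we put $k:=\lceil r/s\rceil$. Thus $0.7m\leq k<m$ and $\gamma k\geq r\ell$.

\begin{definition}[regular frames]
The pair $(Q,Y)$ is \emph{good} if it has the following four properties.
\begin{enumerate}[label={\rm(R\arabic*)}]
\item\label{R1} For $U=\{\pm\}^r$ and for $U=\F^r$, every $J\subseteq[m]$ and every Hamming sphere $\Sigma\subseteq\F^J$ satisfy
\[
\#\{x\in U\colon xQ^{-1}Y_J\in\Sigma\}\leq2^{m^{3/4}}\max\bigl(1,\,|U|\,|\Sigma|\,3^{-|J|}\bigr).
\]
\item\label{R2} If $|J|\geq0.7m$, $40\leq j\leq2r$, and $Z$ consists of $j$ linearly independent rows from $\F^J$, each of weight at most $0.005m$, then $\rk\binom{Y_J}{Z}>r+j/2$.
\item\label{R3} For $u\in\F^r\setminus\{0\}$ we have $|uY|\geq0.1m$. If $|u|\geq2$, then also $|uY|\leq(1-10^{-4})m$.
\item\label{R4} For $t\in\F^m$ with $0<|t|\leq0.001m$ we have $|Q^{-1}Yt|\geq0.01m$.
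\end{enumerate}
A frame is \emph{regular} if $(Q,Y)$ and $(Q^{\top},X^{\top})$ are both good.
\end{definition}

Regularity is invariant under $G$. Finally, a tuple of vectors is \emph{$d$-spread} if each of its nontrivial linear combinations has weight at least $d$.

\section{Lemmas}\label{sec:lemmas}

\begin{lemma}[random sign vectors]\label{lem:signs}
Let $y\in\{\pm\}^b$ be uniform.
\begin{enumerate}[label={\rm(S\arabic*)}]
\item\label{S1} A subspace of dimension $d$ contains $y$ with probability at most $2^{d-b}$.
\item\label{S2} $\Prob[u\cdot y=0]$ is at most $\frac12$ if $u\neq0$, and at least $\frac14$ if $|u|\geq2$.
\item\label{S3} If $(u_1,\dots,u_t)$ is $d$-spread, then $(u_i\cdot y)_{i\leq t}$ takes each value with probability at most $3^{-t}(1+3^t2^{-d})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item \ref{S1} is Odlyzko's observation that some $d$ coordinates determine an element of the subspace. With $\zeta:=e^{2\pi i/3}$ we have $\Ex\,\zeta^{u\cdot y}=(-\frac12)^{|u|}$. Fourier inversion now gives \ref{S2} and \ref{S3}.
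\end{proof}

By \ref{S1}, a proportion at least $\prod_{i\geq1}(1-2^{-i})>\frac14$ of all square sign matrices of a given order is invertible.

\begin{lemma}[almost all frames are regular]\label{lem:regular}
For every fixed invertible $Q$ and uniform $X,Y$, the frame $(X,Q,Y)$ is regular with probability at least $1-2^{-cm}$.
\end{lemma}
\begin{proof}
By symmetry it suffices to treat $(Q,Y)$.

For \ref{R1}, fix $U,J,\Sigma$. Put $\lambda:=|U||\Sigma|3^{-|J|}$, $t:=\lfloor\sqrt m\rfloor$ and $d:=m^{2/3}$. Let $\mathcal L$ be the set of $u\in UQ^{-1}$ with $uY_J\in\Sigma$. Applying \ref{S3} to each column shows that the expected number of $d$-spread $t$-tuples in $\mathcal L$ is at most $\lambda^t(1+3^t2^{-d})^m\leq2\lambda^t$. At most $3^t(2m+1)^d\leq\frac122^{m^{3/4}}$ vectors lie within distance $d$ of the span of $t$ given vectors. Hence, if $|\mathcal L|\geq2^{m^{3/4}}$, a greedy choice finds at least $(|\mathcal L|/2)^t$ such tuples. By Markov's inequality the bound in \ref{R1} fails with probability at most $2\cdot2^{(1-m^{3/4})t}$. There are at most $2\cdot4^m(m+1)$ choices of $U,J,\Sigma$.

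For \ref{R2}, fix $J$ and $Z$ and reveal the rows of $Y_J$ one by one. If the final rank is at most $r+j/2$, then at least $j/2$ of these rows fall into the current span, whose dimension is at most $2r$. By \ref{S1} this has probability at most $2^r2^{-0.18mj/2}$. Since $H(0.005)<0.051$, there are at most $2^{0.051mj}$ choices of $Z$. The total failure probability is at most $2^{m+r}\sum_{j\geq40}2^{-0.039mj}\leq2^{-cm}$.

For \ref{R3}, there are $3^r\leq2^{0.411m}$ vectors $u$. By \ref{S2}, each violates the first bound with probability at most $2^{-(1-h(0.1))m}\leq2^{-0.53m}$. It violates the second with probability at most $2^{h(10^{-4})m}(\frac34)^{0.9999m}\leq2^{-0.413m}$.

For \ref{R4}, a nonzero $t$ makes $Yt$ take each value with probability at most $2^{-r}$. As $0.01m\leq0.04r$, this $t$ violates the bound with probability at most $2^{-(1-H(0.04))r}\leq2^{-0.18m}$. There are at most $2^{H(0.001)m}\leq2^{0.013m}$ such vectors.
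\end{proof}

\begin{lemma}[a large block nearly determines its factors]\label{lem:factors}
\leavevmode
\begin{enumerate}[label={\rm(F\arabic*)}]
\item\label{F1} If $F$ is regular and $|I|,|J|\geq r$, then $X_I$ and $Y_J$ have rank at least $r-m^{3/4}$, and $L(F)_{IJ}$ has rank at least $r-2m^{3/4}$.
\item\label{F2} If $|I|=|J|=k$, then the regular frames $F$ with a prescribed block $L(F)_{IJ}$ have at most $2^{o(m^2)}$ different triples $(X_I,Q,Y_J)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item \ref{F1} follows from \ref{R1} with $U=\F^r$ and $\Sigma=\{0\}$, together with Sylvester's rank inequality.

For \ref{F2}, the row space of $Y_J$ contains that of the prescribed block with codimension at most $2m^{3/4}$. It is therefore one of $2^{o(m^2)}$ subspaces. The sign vectors form the sphere of radius $k$ about $0$, and $3^r(\frac23)^k\leq1$. So by \ref{R1} this subspace contains at most $2^{m^{3/4}}$ sign vectors, and the $r$ rows of $Y_J$ are among them. This leaves $2^{o(m^2)}$ choices of $Y_J$, and likewise of $X_I$. Given both, the linear map $M\mapsto X_IMY_J$ has a kernel of dimension at most $2rm^{3/4}$. This leaves $2^{o(m^2)}$ choices of $Q^{-1}$.
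\end{proof}

\begin{lemma}[sparse differences have small rank]\label{lem:sparse}
Let $F$ be a regular frame, $F'$ any frame, and $E:=L(F)-L(F')$.
\begin{enumerate}[label={\rm(D\arabic*)}]
\item\label{D1} If $|I|,|J|\geq0.7m$ and all lines of $E_{IJ}$ have weight at most $0.005m$, then $\rk E_{IJ}<40$.
\item\label{D2} If $|I|,|J|\geq(1-10^{-5})m$ and all lines of $E_{IJ}$ have weight at most $10^{-5}m$, then $E_{IJ}=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j:=\rk E_{IJ}\leq2r$, and assume $j\geq1$. Write $E_{IJ}=Z_1TZ_2$, where $Z_1$ consists of $j$ independent columns of $E_{IJ}$, $Z_2$ consists of $j$ independent rows, and $T$ is invertible. Then
\[
L(F')_{IJ}=\begin{pmatrix}X_I&Z_1\end{pmatrix}\begin{pmatrix}Q^{-1}&0\\0&-T\end{pmatrix}\begin{pmatrix}Y_J\\Z_2\end{pmatrix}.
\]
The left side has rank at most $r$. By Sylvester's inequality, one of the two outer factors has rank at most $r+j/2$, say the last one. Property \ref{R2} now gives $j<40$, which is \ref{D1}.

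In the situation of \ref{D2}, the rows of that factor are dependent. So there is $u\neq0$ such that $uY_J$ is a combination of the fewer than $40$ rows of $Z_2$. Then $|uY|\leq40\cdot10^{-5}m$, contrary to \ref{R3}.
\end{proof}

Two functions will measure the cost of describing a line. For $z,\alpha\in[0,1]$ put
\[
f_1(z,\alpha):=(s-zg(\alpha))_+,\qquad
f_2(z,\alpha):=\begin{cases}zH(\alpha)&\text{if }z\leq s,\\(\gamma-zg(\alpha))_+&\text{if }z>s,\end{cases}
\]
and $K_i(\alpha):=2\int_0^1f_i(z,\alpha)\,dz$. Both $f_i$ are continuous.

\begin{lemma}[two inequalities]\label{lem:numerics}
For all $\alpha\in[0,1]$,
\[
K_1(\alpha)\leq2s-\gamma+\alpha-\tfrac1{100}(\alpha-\tfrac12)^2
\qquad\text{and}\qquad
K_2(\alpha)\leq1.87\alpha+0.0005 .
\]
\end{lemma}
\begin{proof}
If $g(\alpha)\leq s$, then $K_1=2s-g=2s-\gamma+\alpha-(1-h(\alpha))$, and the first inequality holds. Otherwise $K_1=s^2/g$, while the claimed upper bound is at least $0.15+\alpha$. For $\alpha\leq0.1$ we have $g>1$, so $K_1<0.14$. For $0.1\leq\alpha\leq0.22$ we have $g>0.6$, so $K_1<0.23$. For $\alpha\geq0.22$ we use $K_1\leq s<0.37$.

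For the second inequality we use the tangent bounds
\[
H(\alpha)\leq\lambda\alpha+\log(1+2^{1-\lambda})\qquad(\lambda\in\mathbb R).
\]
If $H(\alpha)\geq1$, then $K_2=H-1/\ell$. We take $\lambda=1.87$ and note that $\log(1+2^{-0.87})<0.63<1/\ell$.

If $H(\alpha)\leq1$, then $K_2=s\gamma H/(\ell-H)$. The claim is then equivalent to
\[
H(\alpha)\leq R(\alpha):=\frac{\ell\,(1.87\alpha+0.0005)}{s\gamma+1.87\alpha+0.0005}.
\]
The function $R$ is increasing and concave, with $R(0)>0.0036$, $R(0.04)>0.409$ and $R(0.2)>1$. Comparing endpoints gives $H\leq10\alpha+0.003\leq R$ on $[0,0.04]$ and $H\leq4\alpha+0.17\leq R$ on $[0.04,0.2]$. For $\alpha\geq0.2$ we have $H\leq1<R$.
\end{proof}

\section{Understanding the iterated Chio measure}

\begin{theorem}[from reconstruction to uniformity]\label{thm:main}
Let $n=m+r\to\infty$ with $m/n\to\theta\in(0,1)$. There is $c=c(\theta)>0$ such that the following holds for large $n$.
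\begin{enumerate}[label={\rm(C\arabic*)}]
\item\label{C1} \textbf{below $\theta_*$ the condensate is uniform:}\\
Let $\theta<\theta_*$, and let $\mathcal Q$ be any set of at least $2^{r^2-o(r^2)}$ invertible $r\times r$ sign matrices. Then the total variation distance between $\Prob_{\chio}^{\mathcal Q}$ and the uniform measure on $\F^{m\times m}$ is at most $2^{-cn}$.
\item\label{C2} \textbf{above $\theta_*$ the condensate determines the matrix:}\\
Let $\theta>\theta_*$, and let $A$ be uniform among the sign matrices with invertible pivot block. With probability at least $1-2^{-cn}$, the fibre of $\upC_r$ through $A$ is exactly the $G$-orbit of $A$, and it has $(2^rr!)^2$ elements.
\end{enumerate}
\end{theorem}

For $\theta>\theta_*$ the distance in \ref{C1} tends to $1$, by counting. Item \ref{C1} applies to the set of all invertible sign matrices. It also applies to condensation without row exchanges: choosing the diagonal entries last shows that at least $2^{r^2-r}$ pivot blocks allow this. For $r=1$ the number $(2^rr!)^2$ is the typical fibre size $4$ of Theorem~\ref{thm:heinig}.

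\subsection{Counting the frames around a given frame}

Let $A$ and $A'$ have frames $F$ and $F'$, and put $E:=L(F)-L(F')$. They have the same condensate if and only if $D-D'=E$. For uniform $D$, a sign matrix $D'$ with this property exists with probability $2^{-|E|}$. We therefore estimate sums of $2^{-|E|}$. Put
\[
\Lambda:=2^{n^2}3^{-m^2}=2^{r^2+2rm-\gamma m^2},
\]
and call a line of $E$ \emph{light} if its weight is less than $0.495m$.

\begin{proposition}[near and far frames]\label{prop:count}
There is $\varepsilon_0\in(0,10^{-4}]$ with the following property. Let $|r/m-\rho_*|\leq\varepsilon_0$, and let $F$ be a regular frame. The regular frames $F'$ can be divided into \emph{near} and \emph{far} ones so that, for every fixed $\eta>0$ and some $c=c(\eta)>0$, uniformly in $F$,
\begin{align}
\sum_{F'\text{ near}}2^{-|E|}&\leq2^{o(m^2)},&
\sum_{\substack{F'\text{ near}\\|E|\geq\eta m^2}}2^{-|E|}&\leq2^{-cm^2},\label{eq:near}\\
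\sum_{F'\text{ far}}2^{-|E|}&\leq\Lambda\,2^{o(m^2)},&
\sum_{\substack{F'\text{ far}\\ E\text{ has}\ \geq\eta m\text{ light lines}}}2^{-|E|}&\leq\Lambda\,2^{-cm^2}.\label{eq:far}
\end{align}
\end{proposition}
\begin{proof}
\textsl{Step 1. Peeling.} Delete from $E$ a row of greatest weight, and then a column of greatest weight in what remains. Repeat this until a $k\times k$ matrix is left, breaking ties by index. We call this matrix the \emph{core} and the deleted lines \emph{outer}. Let $\delta$ be the density of the core. We call $F'$ \emph{far} if $\delta\geq0.33$, and \emph{near} otherwise.

We rebuild $F'$ by adding lines. First come the core lines, alternately a row and a column, in an order chosen in Step~2. Then come the outer lines, in the reverse order of their deletion. The \emph{length} $b$ of a line is the number of crossing lines present when it is added. Its weight $\omega$ is the weight of $E$ on those $b$ positions. The numbers $\omega$ add up to $|E|$.

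A deletion never increases the density of the current matrix, nor the weight of a remaining line. Therefore:
\begin{enumerate}[label={\rm(P\arabic*)}]
\item\label{P1} every outer line has $\omega\geq\delta b$;
\item\label{P2} every outer row is at least as heavy as every row of the core, and likewise for columns.
\end{enumerate}

The \emph{type} of $F'$ consists of the order of the lines, the numbers $\omega$, the weights of the core lines within the core, and a set of marked lines defined below. There are $2^{O(m\log m)}$ types, so it suffices to bound the sums over one type. The \emph{cost} of a step is the logarithm of the number of ways to perform it. We count only partial descriptions that extend to a regular frame of the given type, so \ref{R1} is available at each step.

\textsl{Step 2. Two ways to add a line.} In the first way, we assume that $Q'$ is known, together with the vectors $x'_i$ and $y'_j$ of all lines present. Suppose that row $i$ is added and that $J$ is the set of columns present. Then $x'_iQ'^{-1}Y'_J$ lies on the sphere of radius $\omega$ about $L(F)_{iJ}$. By \ref{R1}, specifying $x'_i$ costs at most $(r-bg(\omega/b))_++o(m)$. Columns are symmetric. If we include the factor $2^{-\omega}$, the line contributes to the exponent at most $o(m)$ plus
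\begin{equation}\label{eq:net}
\max\bigl\{-\omega,\ r-\gamma b-b\,(1-h(\omega/b))\bigr\}.
\end{equation}

The second way is used only in the core. It specifies the entries of $L(F')$, but not the frame. Each of the first $r$ rows and the first $r$ columns costs at most $bH(\omega/b)$. A later line is \emph{marked} if it increases the rank of the known block of $L(F')$. By \ref{F1} there are at most $2m^{3/4}$ marked lines, and together they cost $o(m^2)$. An unmarked row lies in the row space of the known block. For any one regular frame that extends this block, that space is contained in the row space of $Y'_J$. By \ref{R1} with $U=\F^r$, the row costs at most $(r\ell-bg(\omega/b))_++o(m)$. Columns are again symmetric.

Now order the core rows and the core columns uniformly at random. Hoeffding's inequality for sampling without replacement \cite{Hoeffding} shows that, with probability $1-o(1)$, every core line has $|\omega-\alpha b|\leq m^{2/3}$. Here $\alpha$ is the density of that line in the whole core. We have $r=sk+O(1)$ and $r\ell=\gamma k+O(1)$. So on this event, a line costs at most $kf_i(b/k,\alpha)+o(m)$ in the $i$-th way, apart from the marked lines. The position of each line is uniform. Hence there is an order for which the core costs at most
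\begin{equation}\label{eq:corecost}
\frac k2\sum_{\text{core lines}}K_i(\alpha)+o(m^2).
\end{equation}
We fix such an order, with $i=1$ if $F'$ is far and $i=2$ if it is near. Note that the weight of the core is $\frac k2\sum\alpha=k^2\delta$.

\textsl{Step 3. Far frames.} Specify $Q'$ at cost $r^2$, and add all lines in the first way. For an outer line put $\alpha:=\omega/b$. By \ref{P1} and \eqref{eq:window},
\[
-\omega\leq-0.33b\leq r-\gamma b-0.0025b .
\]
So \eqref{eq:net} is at most $r-\gamma b-\frac b{100}(\alpha-\frac12)^2$. Put
\[
\Delta:=\frac k2\sum_{\text{core lines}}(\alpha-\tfrac12)^2+\sum_{\text{outer lines}}b\,(\alpha-\tfrac12)^2 .
\]
By \eqref{eq:corecost} and Lemma~\ref{lem:numerics}, the total exponent is at most
\[
r^2+(2rk-\gamma k^2)+\bigl(2r(m-k)-\gamma(m^2-k^2)\bigr)-\frac{\Delta}{100}+o(m^2)
=\log\Lambda-\frac{\Delta}{100}+o(m^2).
\]
This proves the first bound in \eqref{eq:far}.

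For the second it suffices to show that $\Delta=o(m^2)$ forces the number of light lines to be $o(m)$. The coefficients $k/2$ and $b$ in $\Delta$ add up to $m^2$, so Cauchy--Schwarz gives $|E|=m^2/2+o(m^2)$. Moreover, one of the first $o(m)$ deleted rows has $\alpha=\frac12+o(1)$. It was a heaviest row when it was deleted, and only $o(m)$ columns were missing at that time. Hence all but $o(m)$ rows of $E$ have weight at most $m/2+o(m)$. In view of the value of $|E|$, only $o(m)$ rows are light. The same holds for columns.

\textsl{Step 4. Near frames.} Specify the core block of $L(F')$ in the second way. By \ref{F2}, it costs a further $o(m^2)$ to specify $Q'$ and the vectors $x'_i,y'_j$ of the core. Then add the outer lines in the first way. By \eqref{eq:net}, each outer line contributes at most $-\min(\omega,\gamma b-r)+o(m)$. Note that $\gamma b-r\geq\gamma r\geq0.15m$.

Put $\rho:=r/m$ and $\kappa:=\rho/s$. By \eqref{eq:corecost} and Lemma~\ref{lem:numerics}, the total exponent is at most $(\Phi+o(1))m^2$, where
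\[
\Phi:=\kappa^2(0.87\delta+0.0005)-m^{-2}\sum_{\text{outer lines}}\min(\omega,\gamma b-r).
\]
We compute at $\rho=\rho_*$, and we suppress errors $o(1)$. There $\kappa=0.70163\ldots$ and $\kappa^2=0.49229\ldots$, so the first term of $\Phi$ is at most $0.4283\delta+0.00025$. There are three cases.

\textsl{Case 1.} $0.005\leq\delta<0.33$. By \ref{P1}, the term subtracted in $\Phi$ is at least
\[
\Gamma(\delta):=2\int_\kappa^1\min(\delta z,\gamma z-\rho)\,dz .
\]
This function is concave, and
\[
\Gamma(0.005)=0.005(1-\kappa^2)>0.00253,\qquad
\Gamma(0.33)=\gamma(1-\kappa^2)-2\rho(1-\kappa)>0.1424 .
\]
Checking the two endpoints gives $\Phi<-0.00013$.

\textsl{Case 2.} $\delta<0.005$, and some line of the core, say a row, has weight greater than $0.005m$. Use \ref{P2} for the outer rows and \ref{P1} for the outer columns. The subtracted term is at least
\[
0.005(1-\kappa)+\tfrac12\delta(1-\kappa^2)>0.00149+0.253\delta .
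\]
Hence $\Phi<-0.0003$.

These bounds depend continuously on $\rho$, uniformly in $\delta$. We choose $\varepsilon_0$ so small that $\Phi\leq-10^{-4}$ in both cases.

\textsl{Case 3.} All lines of the core have weight at most $0.005m$. By \ref{D1} the core has rank less than $40$. So it can be specified at cost $O(m)$ in place of \eqref{eq:corecost}. Each outer line contributes at most $-0.15\,\omega+o(m)$. The total exponent is therefore at most $-0.15|E|+o(m^2)$.

The three cases together prove \eqref{eq:near}.
\end{proof}

\subsection{Uniformity}

Proposition~\ref{prop:count} is accurate only up to factors $2^{o(m^2)}$. For total variation we need a second moment equal to $1+o(1)$. We use the proposition to discard pairs of frames with many light lines, and we estimate the remaining pairs directly.

\begin{proof}[Proof of \ref{C1}]
For fixed $r$ and $Q$, a condensate of order $m$ is a corner of a condensate of any larger order. We may therefore enlarge $m$ and assume that $r/m$ converges to a point of $(\rho_*,\rho_*+\varepsilon_0)$. Then $\Lambda\geq2^{cm^2}$.

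\textsl{Step 1. The second moment.} Let $A,A'$ be independent and uniform subject to $Q,Q'\in\mathcal Q$. Put $w(0):=\frac32$ and $w(\pm1):=\frac34$. For a vector or matrix $M$, let $w(M)$ be the product of $w$ over its entries. The matrix $D-D'$ has law $\Prob_{\lcf}$, and
\[
3^{m^2}\Prob_{\lcf}[E]=w(E)=2^{\gamma m^2-|E|}.
\]
Put $q(S):=\Prob[\upC_r(A)=S,\ F\text{ regular}]$. Then
\[
N:=3^{m^2}\sum_Sq(S)^2=\Ex\bigl[w(E);\ F,F'\text{ regular}\bigr].
\]
By Cauchy--Schwarz,
\[
\Bigl(\sum_S|q(S)-3^{-m^2}|\Bigr)^2\leq N-1+2\,\Prob[F\text{ not regular}].
\]
In view of Lemma~\ref{lem:regular}, it suffices to show $N\leq1+2^{-cm}$.

Let $\eta:=10^{-5}$. The frame $F'$ is uniform on $2^{r^2+2rm-o(m^2)}$ frames. By \eqref{eq:near}, near frames contribute at most $2^{o(m^2)}/\Lambda$ to $N$. By \eqref{eq:far}, far frames with at least $\eta m$ light lines contribute at most $2^{-cm^2}$. It remains to bound $\sum N_{I,J}$ over all $I,J\subseteq[m]$ with $|I|+|J|\leq\eta m$. Here $N_{I,J}$ is the contribution of the pairs whose light rows are exactly those in $I$ and whose light columns are exactly those in $J$.

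Fix $I$ and $J$, and condition on $Q,Q'$. Put
\[
u_i:=(x_i,x'_i),\qquad v_j:=(Q^{-1}y_j,\,-Q'^{-1}y'_j).
\]
These are independent vectors in $\F^{2r}$, each uniform on $4^r$ points, and $E_{ij}=u_i\cdot v_j$.

\textsl{Step 2. The light lines.} Put $w_1(0):=1.515$ and $w_1(\pm1):=0.7425$, and extend $w_1$ multiplicatively. Both $w$ and $w_1$ have mean $1$ on $\F$. On a light line, the ratio of $w$ to $w_1$ is at most
\[
(1.01^{0.505}\,0.99^{0.495})^{-m}=2^{-(1-h(0.495))m}\leq2^{-5\eta m}.
\]
Apply this to all light rows and all light columns. The block $I\times J$ is then counted twice. Since $w_1^2/w\leq2$ on $\F$ and $|I||J|\leq\eta m(|I|+|J|)$, we get
\begin{equation}\label{eq:tilt}
w(E)\leq2^{-4\eta m(|I|+|J|)}\;w(E_{I^cJ^c})\prod_{i\notin I}\phi(u_i)\prod_{j\notin J}\psi(v_j),
\end{equation}
where
\[
\phi(u):=\prod_{j\in J}w_1(u\cdot v_j),\qquad\psi(v):=\prod_{i\in I}w_1(u_i\cdot v).
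\]
Let $\mu$ be the law of $u_i$ reweighted by $\phi$ and normalized, and let $\nu$ be the law of $v_j$ reweighted by $\psi$ and normalized. Since $\max w_1/\min w_1<4$, all atoms of $\mu$ and $\nu$ are at most $2^{2\eta m}4^{-r}$.

If $F$ is regular, then by \ref{R4} the tuples $(Q^{-1}y_j)_{j\in J}$ and $(x_iQ^{-1})_{i\in I}$ are $0.01m$-spread. Whenever they are, \ref{S3} shows that the means of $\phi$ and $\psi$ are at most $1+2^{-0.009m}$.

\textsl{Step 3. Bad columns.} Put $M:=2^{0.1m}$. Start with the function $\Pi:=1$ on $\F^{2r}$, and go through the indices $j\notin J$ in increasing order. Call $j$ \emph{bad} if
\[
\int\min\bigl(M,\Pi(u)\,w(u\cdot v_j)\bigr)\,d\mu(u)>\int\min(M,\Pi)\,d\mu+2^{-0.001m}.
\]
If $j$ is not bad, multiply $\Pi(u)$ by $w(u\cdot v_j)$. If it is bad, leave $\Pi$ unchanged. At all times,
\begin{equation}\label{eq:mass}
\int\min(M,\Pi)\,d\mu\leq1+m2^{-0.001m}\leq2 .
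\end{equation}
The set $B$ of bad indices and the final function $\Pi$ depend only on the vectors $v_j$.

For $z\in\F$ we can write
\[
\min(M,\Pi(u)w(z))=a_0(u)+a_1(u)\operatorname{Re}\zeta^z .
\]
Here $a_0\leq\min(M,\Pi)$ by concavity. Also $a_1=\frac23\bigl(\min(M,\frac32\Pi)-\min(M,\frac34\Pi)\bigr)$ lies between $0$ and $\min(M,\Pi)$. Thus a bad index satisfies
\[
\Bigl|\int a_1(u)\,\zeta^{u\cdot v_j}\,d\mu(u)\Bigr|>2^{-0.001m}.
\]
By Parseval's identity and \eqref{eq:mass},
\[
\sum_{v\in\F^{2r}}\Bigl|\int a_1(u)\,\zeta^{u\cdot v}\,d\mu(u)\Bigr|^2
=9^r\sum_ua_1(u)^2\mu(u)^2\leq2\cdot9^rM\,2^{2\eta m}4^{-r}.
\]
Let $v_j$ have either its original law or the law $\nu$. Given $(v_{j'})_{j'\in J}$ and the earlier steps, the probability that $j$ is bad is then at most
\begin{equation}\label{eq:bad}
2\cdot2^{(0.102+4\eta)m}\bigl(\tfrac9{16}\bigr)^r\leq2^{-0.11m}.
\end{equation}

\textsl{Step 4. Few bad columns.} Suppose that $|B|\leq0.01m$. On a line that is not light, $w$ is at most $2^{(\gamma-0.495)m}\leq2^{0.09m}$. Omitting up to $0.011m$ entries multiplies this by at most $(\frac43)^{0.011m}$, so the result is still at most $M$. Apply this to each column in $B$, restricted to $I^c$, and to each row outside $I$, restricted to $(J\cup B)^c$. It gives
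\[
w(E_{I^cJ^c})\leq M^{|B|}\prod_{i\notin I}\min(M,\Pi(u_i)).
\]
Insert this in \eqref{eq:tilt}. Condition on $(u_i)_{i\in I}$ and $(v_j)_{j\in J}$, and retain from regularity only the two spread conditions of Step~2. Replacing the laws of the other vectors by $\mu$ and $\nu$ costs a factor at most $(1+2^{-0.009m})^{2m}$. Integrate over the $u_i$ by \eqref{eq:mass}. By \eqref{eq:bad}, the mean of $M^{|B|}$ is at most $(1+2^{-0.01m})^m$. Hence the case $|B|\leq0.01m$ contributes to $N_{I,J}$ at most
\[
2^{-4\eta m(|I|+|J|)}\,(1+2^{-cm}).
\]
The sum of these bounds over all $I,J$ is at most $(1+2^{-4\eta m})^{2m}(1+2^{-cm})$, which is again of the form $1+2^{-cm}$.

\textsl{Step 5. Many bad columns.} Under the original law, \eqref{eq:bad} gives
\[
\Prob[|B|>0.01m]\leq2^m2^{-0.0011m^2}.
\]
Condition on $Y$ and $Y'$, which determine $B$. We may assume that $(Q',Y')$ is good. The rows of $E$ are now independent, and on each row in $I$ the function $w$ is at most $2^m$. For a row outside $I$, fix $x_i$ and use \eqref{eq:net} with $b=m$. The mean of $w$ over $x'_i$, restricted to the event that the row is not light, is at most
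\[
2^{\gamma m-r}\sum_{\omega\geq0.495m}2^{\max(-\omega,\,r-\gamma m)+o(m)}\leq2^{o(m)} .
\]
So this case contributes at most $2^{(\eta-0.0011+o(1))m^2}$ to $N_{I,J}$. This remains negligible after summing over at most $4^m$ pairs $I,J$. Therefore $N\leq1+2^{-cm}$.
\end{proof}

\subsection{Reconstruction}

\begin{proof}[Proof of \ref{C2}]
Assume first that $r/m$ converges to a point of $(\rho_*-\varepsilon_0,\rho_*)$, so that $\Lambda\leq2^{-cm^2}$. Call a matrix regular if its frame is regular.

\textsl{Step 1. Regular competitors are close.} Apply Proposition~\ref{prop:count} with $\eta:=10^{-10}$. Given a regular $F$, the probability that some regular $A'$ in the fibre of $A$ has $|E|\geq\eta m^2$ is at most the sum of $2^{-|E|}$ over the corresponding frames. This sum is at most $2^{-cm^2}$.

\textsl{Step 2. Close competitors are equivalent.} Let $d_i$ denote row $i$ of $D$. For a sign vector $x\neq x_i$, consider
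\begin{equation}\label{eq:rowtest}
\upC_r(A)_i+xQ^{-1}Y=d_i+(x-x_i)Q^{-1}Y .
\end{equation}
Given $Q$ and $X$, its coordinates are independent. By \ref{S2}, each vanishes with probability at least $\frac14$. So with probability at least
\[
1-2m\,2^r\,2^{h(0.01)m}\bigl(\tfrac34\bigr)^{0.99m}\geq1-2^{-cm},
\]
every vector \eqref{eq:rowtest} has more than $0.01m$ zeros, and the analogous statement holds for columns. Assume this, and assume that $F$ is regular.

Let $A'$ be in the fibre of $A$, with $|E|<\eta m^2$. Let $I$ and $J$ be the sets of rows and columns of $E$ of weight at most $10^{-5}m$. Both have size at least $(1-10^{-5})m$, so \ref{D2} gives
\[
X'_IQ'^{-1}Y'_J=X_IQ^{-1}Y_J .
\]
By \ref{R3}, $X_I$ and $Y_J$ have rank $r$. Hence $X'_I=X_I\pi_1$ and $Y'_J=\pi_2Y_J$ for some invertible $\pi_1,\pi_2$. For each row $u$ of $\pi_2$, the vector $uY_J$ has no zero, so \ref{R3} forces $|u|=1$. Thus $\pi_2$ is a signed permutation matrix, and so is $\pi_1$. After acting by $G$ we have $X'_I=X_I$ and $Y'_J=Y_J$, and therefore $Q'=Q$.

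For any $i$, the vector \eqref{eq:rowtest} with $x=x'_i$ agrees on $J$ with the sign vector $d'_i$. It has at most $10^{-5}m$ zeros, so $x'_i=x_i$. Likewise $Y'=Y$, and then $D'=D$.

\textsl{Step 3. Irregular competitors.} Call $A$ \emph{isolated} if it is regular and all regular matrices in its fibre lie in its orbit. By Lemma~\ref{lem:regular} and Steps 1 and 2, $A$ is isolated with probability at least $1-2^{-cm}$. A fibre contains at most one orbit of isolated matrices. So the number of isolated matrices whose fibre contains an irregular matrix is at most $|G|$ times the number of irregular orbits. This product equals
\[
\sum_{A'\text{ irregular}}|\operatorname{Stab}(A')|
\leq\#\{A'\text{ irregular}\}+\sum_{A'}\bigl(|\operatorname{Stab}(A')|-1\bigr).
\]
At most $(2r^2)^j$ signed permutation matrices $\pi$ differ from the identity in exactly $j$ columns. Each has $\rk(\pi-1)\geq j/2$, so $\Prob[X\pi=X]\leq2^{-mj/2}$ by \ref{S1}. The same holds for $Y$, and hence $\Ex|\operatorname{Stab}(A)|\leq1+2^{-cm}$. The displayed quantity is therefore an exponentially small proportion of all matrices. Moreover, the stabilizer of $A$ is trivial with probability at least $1-2^{-cm}$. This proves \ref{C2} under our assumption on $r/m$.

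\textsl{Step 4. General $\theta$.} Choose $m_0\leq m$ such that $r/m_0$ converges to a point of $(\rho_*-\varepsilon_0,\rho_*)$. Apply the result just proved to the submatrix formed by the first $m_0$ and the last $r$ rows and columns. With probability at least $1-2^{-cn}$, this submatrix has trivial stabilizer, and every $A'$ in the fibre of $A$ agrees with $A$ on it after acting by $G$. With probability at least $1-2m2^r(\frac34)^{m_0}\geq1-2^{-cn}$, every vector \eqref{eq:rowtest} has a zero among its first $m_0$ coordinates, and likewise for columns. As in Step~2, this forces $A'=A$.
\end{proof}

\section{Connection to inverses of sign matrices}

\begin{corollary}[uniform corners of the inverse]\label{cor:inverse}
Let $A$ be uniform among the $n\times n$ sign matrices that are invertible over $\F_3$, and let $m/n\to\theta\in(0,1)$. The total variation distance between the top left $m\times m$ corner of $A^{-1}$ and a uniform element of $\F_3^{m\times m}$ tends to $0$ if $\theta<\theta_*$, and to $1$ if $\theta>\theta_*$.
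\end{corollary}
\begin{proof}
For $\theta>\theta_*$ the corner takes at most $2^{n^2}=o(3^{m^2})$ values.

Let $\theta<\theta_1<\theta_*$ and $r_0:=n-\lfloor\theta_1n\rfloor$. Let $A$ be a uniform sign matrix, for the moment without conditioning, and extend it upwards and to the left by independent signs. Let $c_r$ be the corank of its bottom right $r\times r$ block, and let $R$ be the least $r\geq r_0$ with $c_r=0$.

By \ref{S1}, $\Ex c_{r_0}\leq\sum_{i\geq1}2^{-i}=1$. Suppose that $c_r\geq1$. The next row lies outside the row space of the block with probability at least $\frac12$, and the same holds independently for the next column. If both lie outside, the corank falls by $1$. The corank rises, by $1$, only if both lie inside and the new diagonal entry takes one particular value. The drift is therefore at most $-\frac14+\frac18$. Optional stopping gives $\Ex[R-r_0]\leq8$.

Fix $t$, and consider $r\in[r_0,r_0+t]$ with $\Prob[R=r]\geq1/n$. The other values of $R$ have total probability at most $8/t+o(1)$. The event $R=r$ says that the pivot block lies in a certain set of at least $2^{r^2}/n$ invertible matrices. Given this event, $\upC_r(A)$ is within $o(1)$ of uniform, by \ref{C1}. The matrix $A$ is invertible exactly when $\upC_r(A)$ is, and then $\upC_r(A)^{-1}$ is the top left corner of $A^{-1}$ of order $n-r$.

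So, given $R=r$ and the invertibility of $A$, that corner is within $o(1)$ of uniform on $\mathrm{GL}_{n-r}(\F_3)$. The first $m$ rows of a uniform element of this group are within $3^{m-(n-r)}=o(1)$ of independent uniform rows. Since $A$ is invertible with probability greater than $\frac14$, letting $t\to\infty$ completes the proof.
\end{proof}

\section{Concluding questions}

\subsection{What happens modulo larger primes?}

The condensate can be defined over $\F_p$ for every odd prime $p$. Counting shows that it is far from uniform for $\theta>(\log p)^{-1/2}$. In the other direction we can prove only the following.

\begin{proposition}[one row at a time]\label{prop:otherprimes}
Let $p$ be a fixed odd prime and $m/n\to\theta\in(0,1/\log p)$. For every sign matrix $Q$ that is invertible over $\F_p$, and uniform sign matrices $D,X,Y$, the matrix $D-XQ^{-1}Y$ is within $o(1)$ of uniform on $\F_p^{m\times m}$ in total variation.
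\end{proposition}
\begin{proof}
Given $Y$, the rows are independent with a common law $q$. Let $d,d',x,x'$ be independent uniform sign vectors, and put $u:=(x-x')Q^{-1}$. Then
\[
\Ex\Bigl[p^m\sum_zq(z)^2\Bigr]=p^m\,\Prob[d-d'=uY].
\]
By Fourier inversion, the case $|u|\geq\sqrt m$ contributes at most $(1+p\cos(\pi/p)^{\sqrt m})^m$. There are $2^{o(n)}$ other values of $u$. Each has probability at most $2^{-r}$, and then the equation holds with probability at most $2^{-m}$. The mean is thus at most $1+e^{-c\sqrt m}+p^m2^{-n+o(n)}$. By Cauchy--Schwarz, the expected distance of $q$ from uniform is $o(1/m)$. Summing over the rows proves the claim.
\end{proof}

\emph{Is $(\log p)^{-1/2}$ the threshold for every odd prime?} Our proof does not show this for any $p\geq5$. It needs the $r$ bits of $x'_i$ to exceed $(\log p-\frac32)m$, which is the relative entropy of a lazy coin flip row with respect to a uniform row. At $r=(\sqrt{\log p}-1)m$ this holds only for $p=3$.

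\subsection{How wide is the transition?}

Theorem~\ref{thm:main} locates the transition up to $o(n)$ steps and makes no claim at $\theta=\theta_*$. Comparing $2^{n^2}/|G|$ with $3^{m^2}$ suggests that the transition lies at a distance of order $\log n$ from $m=\theta_*n$. Does it take only a bounded number of steps?

\subsection{Can the matrix be recovered efficiently?}

One Chio step is easily undone by a graph search. The reconstruction in \ref{C2}, in contrast, comes with no efficient algorithm. For which $\theta>\theta_*$, if any, can the orbit of $A$ be found from $\upC_r(A)$ in polynomial time?

\end{document}
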